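# THE VALUE OF SELF-AWARENESS UNDER RANDOMISED STOPPING RULES

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent stops at a rate which is an increasing function of the ratio of the current payoff to the perceived value of continuing. A naive agent perceives the optimal stopping value, whereas a sophisticated agent perceives the value generated by their own randomised behaviour. Hobson and Zeng observed that either agent may do better. We ask by how much. For each sufficiently regular rule we determine the closed region formed by the two values, measured as fractions of the optimal value. The bounds hold for general non-negative payoff processes with integrable supremum and a terminal limit, whenever a sophisticated value exists. They cannot be improved even for a fixed exponential Brownian motion, if the payoff and the intensity are allowed to vary. When the rate is proportional to the ratio, sophistication multiplies the agent's regret by at most 2 and divides it by at most $e$, and both constants are best possible. When the rate is proportional to any higher power of the ratio, the naive agent may receive almost all of the optimal value while the sophisticated agent receives almost none.

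*Keywords:* Randomised stopping; stochastic choice; sophisticated agent; Luce rule; prophet region

2020 Mathematics Subject Classification: Primary 60G40; Secondary 91B06

## 1. Introduction

People who face the same stopping problem several times do not always stop at the same place, see Strack and Viefers [13]. One way to model this is to let the agent stop at random, with a propensity which increases with the ratio of the immediate payoff to the value of continuing. The modeller must then say what the agent takes the value of continuing to be. In [13] it is the optimal stopping value, so that the agent ignores their future mistakes. Hobson and Zeng [7] introduce an agent who anticipates those mistakes and uses the true value of the randomised rule. We call these agents naive and sophisticated.

It is natural to expect that the agent with correct beliefs does better. Hobson and Zeng show that this is so for linear payoffs, but for a call they find numerically that the order can be reversed. Our goal is to find how large the advantage can be in either direction.

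Let $W$ be the optimal value, and let $S$ and $N$ be the values obtained by the sophisticated and naive agents. For the continuous-time rule of [7], in which the stopping rate is proportional to the ratio, we show that

$$\tfrac12\,(W-S)\;\le\;W-N\;\le\;e^{S/W}\,(W-S). \tag{1}$$

This holds for every payoff process satisfying the conditions of Section 2, whenever $S$ exists. Moreover, (1) describes exactly the closure of the set of possible pairs $(S/W,N/W)$. The same inequalities hold for the Poisson rules of [7], and for any partially naive agent whose perceived value lies between $S$ and $W$.

We deduce (1) from a theorem which gives the exact region for every rule satisfying Hypothesis 1 below. The theorem reveals an asymmetry. For each such rule, naivety multiplies regret by at most a constant. For sophistication there is a dichotomy: either the same is true, or the sophisticated agent can lose almost everything in a problem where the naive agent loses almost nothing. Among power rules, the rule of [7] is precisely the last one for which the first alternative holds.

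Comparisons of naive and sophisticated agents have a long history in the study of present bias. O'Donoghue and Rabin [12] show that sophistication can either reduce or increase welfare losses, and Kleinberg et al [9] give worst-case bounds for sophisticated planners. In that literature preferences change over time. Here they do not, and all losses come from noise. Agents who anticipate their own random errors appear in McKelvey and Palfrey [11] and Ke [8], and Asadi and Littman [1] show that self-consistent values of this kind need not be unique. We know of no earlier universal comparison of the two values in [7].

The form of our answer is borrowed from the prophet regions of optimal stopping, see Hill [5] and Hill and Kertz [6]. The proof of the bounds is a convex viability argument in the spirit of Buckdahn et al [2]. For sharpness we identify a simple family of problems which generates the whole region, and embed each of them in exponential Brownian motion using the transformation of Dayanik and Karatzas [3].

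## 2. Problem Specification

We work on a filtered probability space satisfying the usual conditions, with $\mathcal F_0$ trivial. The discounted payoff $Y=(Y_t)_{t\ge0}$ is non-negative, adapted and càdlàg. We assume that $\mathbb E[\sup_t Y_t]<\infty$ and that $Y_t$ converges almost surely to a limit $Y_\infty$, which is paid to an agent who never stops. Let $W$ be the Snell envelope of $Y$.

The behaviour of the agent is described by an intensity $\lambda>0$ and a *rule* $\Phi$. Throughout we assume:

**Hypothesis 1.** *The function $\Phi:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, with $\Phi(0)=0$. On $(0,\infty)$ it is strictly positive and locally Lipschitz.*

A *belief* is an adapted càdlàg process $c$ whose paths are positive and bounded away from zero on bounded intervals. An agent with belief $c$ stops at rate $\Lambda_t=\lambda\Phi(Y_t/c_t)$, and has value

$$V^c_t=\mathbb E\left[\int_t^\infty \Lambda_ue^{-\int_t^u\Lambda_vdv}\,Y_u\,du+e^{-\int_t^\infty\Lambda_vdv}\,Y_\infty\,\Big|\,\mathcal F_t\right].$$

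This is an average of the values of stopping times taking values in $[t,\infty]$. Hence $0\le V^c\le W$, and $V^c_t\to Y_\infty$ in $L^1$. Further, for some local martingale $M^c$,

$$dV^c_t=-\Lambda_t(Y_t-V^c_t)\,dt+dM^c_t. \tag{2}$$

A *sophisticated value* is a belief $S$ such that $V^S=S$. If one exists then $W\ge S$ is also a belief, and the *naive value* is $N=V^W$. The *regret* of an agent with belief $c$ is $W_0-V^c_0$.

We do not study existence. Our bounds apply to every sophisticated value, and in the examples we construct one.

If $\Phi(r)/r$ is non-increasing on $(0,1]$ then there is at most one sophisticated value. Indeed, $\Phi(Y/S)(Y-S)$ is then non-increasing in $S$. For two such values, Tanaka's formula and (2) show that $(S-S')^+$ is a local submartingale. It is dominated by $W$ and tends to zero in $L^1$, so it vanishes.

### 2.1. The base case

In [7], $Y_t=e^{-\beta t}g(X_t)$, where $X$ is exponential Brownian motion with generator $\mathcal Lf=\frac12\sigma^2x^2f''+\mu xf'$. Here $\sigma>0$, $\beta>\max\{\mu,0\}$, and $g\not\equiv0$ is continuous, non-negative and of at most linear growth. We write $w$, $G$ and $G^w$ for the optimal, sophisticated and naive value functions, so that for example $W_t=e^{-\beta t}w(X_t)$.

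Two types of rule are used there, both derived from the choice rule of Luce [10]. In the first, opportunities arrive at the event times of an independent Poisson process of rate $\lambda$, and each is taken with probability $g/(g+\xi c)$, where $\xi>0$. By thinning, this is the case $\Phi(r)=r/(r+\xi)$. The second is the continuous-time rule $\Phi(r)=r$.

For the Poisson rule, [7] also considers an agent who perceives the value $h^\lambda$ of stopping optimally at the event times, as studied by Dupuis and Wang [4]. Since $G\le h^\lambda\le w$, our bounds cover this agent too.

## 3. The region of attainable values

For $0<s<1$ define

$$P(s,n)=\inf_{s<y\le1}\frac{\Phi(y)(y-n)}{\Phi(y/s)(y-s)},\qquad 0\le n\le s,$$

$$Q(s,n)=\inf_{0<y<s}\frac{\Phi(y)(n-y)}{\Phi(y/s)(s-y)},\qquad s\le n\le 1.$$

Note that $P$ is non-increasing in $n$, and $Q$ is non-decreasing in $n$.

A *lower barrier* is a continuous convex function $\psi$ on $[0,1]$ such that $0\le\psi(s)\le s$ and $\psi'(s)\le P(s,\psi(s))$ almost everywhere. An *upper barrier* is a continuous concave function $\phi$ on $[0,1]$ such that $s\le\phi(s)\le1$ and $\phi'(s)\le Q(s,\phi(s))$ almost everywhere. All barriers are non-decreasing.

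Our principal result is the following.

**Theorem 3.1.** *There is a largest lower barrier $\psi_\Phi$ and a smallest upper barrier $\phi_\Phi$. Set*

$$\mathcal R_\Phi=\{(s,n):0\le s\le1,\ \psi_\Phi(s)\le n\le\phi_\Phi(s)\}.$$

*(i) For any $Y$ and $\lambda$ as in Section 2, any sophisticated value $S$, and any belief $c$ with $S\le c\le W$, we have $(S_0/W_0,V^c_0/W_0)\in\mathcal R_\Phi$.*

*(ii) Fix $\mu,\sigma,\beta$ and $x>0$ in the base case. Every point of $\mathcal R_\Phi$ is a limit of pairs $(G(x)/w(x),G^w(x)/w(x))$. Here $\lambda$ varies, $g$ varies among continuous functions with compact support in $(0,\infty)$, and $G$ is a sophisticated value for these data.*

*(iii) The function $\psi_\Phi$ is the unique absolutely continuous solution, with $0\le\psi(s)\le s$, of $\psi'=P(s,\psi)$ almost everywhere.*

The proof is given in Appendix A.

It follows that the best constants in the inequalities

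$$W_0-S_0\le K_S\,(W_0-V_0^c),\qquad W_0-V_0^c\le K_N\,(W_0-S_0)$$

are

$$K_S=\sup_{s<1}\frac{1-s}{1-\phi_\Phi(s)},\qquad K_N=\sup_{s<1}\frac{1-\psi_\Phi(s)}{1-s}.$$

They are unchanged if we consider only the naive agent in the base case.

**Theorem 3.2.** *(i) For every rule, $K_N<\infty$.*

*(ii) We have*

$$K_S=1+\sup_{0<y<s<1}\left(\frac{\Phi(y/s)}{\Phi(y)}-1\right)\frac{s-y}{1-y}. \tag{3}$$

*(iii) Let $\kappa=\sup\{s\Phi(r)/\Phi(rs):0<r,s\le1\}$. If $\kappa<\infty$ then $K_S\le1+\kappa$. If $\kappa=\infty$ then $\phi_\Phi\equiv1$, and in particular $(0,1)\in\mathcal R_\Phi$.*

*Proof.* (i) By the Lipschitz condition there is $\alpha\ge1$ such that $\Phi(y/s)\le s^{-\alpha}\Phi(y)$ for $\frac12\le s<y\le1$. Hence $P(s,n)\ge s^\alpha(1-n)/(1-s)$ for $s\ge\frac12$. Define $\psi=0$ on $[0,\frac12]$, and on $[\frac12,1]$ let

$$1-\psi(s)=2(1-s)\exp\left(\int_{1/2}^s\frac{1-t^\alpha}{1-t}\,dt\right).$$

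On the second interval $\psi'=s^\alpha(1-\psi)/(1-s)$, which is positive and increasing. Since $\psi(1)=1$, it follows that $\psi$ is a lower barrier. Thus $K_N\le2e^{\alpha/2}$.

(ii) For $K\ge1$ let $\ell_K(s)=1-(1-s)/K$. Rearranging the definition shows that $\ell_K$ is an upper barrier if and only if $K$ is at least the right-hand side of (3). In that case $\phi_\Phi\le\ell_K$, so $K_S\le K$.

Conversely, suppose $K_S<\infty$. Then $\phi_\Phi\le\ell_{K_S}$, and concavity gives

$$1/K_S\le\phi_\Phi'(s)\le Q(s,\phi_\Phi(s))\quad\text{almost everywhere}. \tag{4}$$

Since $Q$ is non-decreasing in $n$, the line $\ell_{K_S}$ is an upper barrier.

(iii) The first claim follows from (3), because $(s-y)/(1-y)\le s$. Now suppose $\phi_\Phi\not\equiv1$. Then $\phi_\Phi'\ge\epsilon>0$ almost everywhere on some interval $(0,s_1]$. Taking $y=rs$ in the definition of $Q$, and using continuity, gives

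$$s\Phi(r)/\Phi(rs)\le 2/\epsilon,\qquad s\le s_1,\ r\le\tfrac12.$$

Since $\Phi$ is non-decreasing, the bound $2/(\epsilon s_1)$ holds for all $s\le1$ and $r\le\frac12$. For $r>\frac12$ the ratio is at most $\Phi(1)/\Phi(\frac12)$ times its value at $r=\frac12$. Hence $\kappa<\infty$. □

## 4. Luce rules

For $\Phi(r)=r$ and for $\Phi(r)=r/(r+\xi)$ we have $\Phi(y/s)/\Phi(y)\le1/s$, with equality in the limit $y\downarrow0$. Thus (3) gives $K_S=2$, and also $Q(s,n)\le n$.

By (4), $\phi_\Phi\ge\frac12$. Since $\phi_\Phi$ is concave, $\phi_\Phi(1)=1$ and $\phi_\Phi\le\ell_2$, we conclude that for all these rules

$$\phi_\Phi(s)=\frac{1+s}2. \tag{5}$$

### 4.1. The continuous-time rule

If $\Phi(r)=r$, the infimum defining $P$ is attained at $y=1$, and $P(s,n)=s(1-n)/(1-s)$. Solving the equation in Theorem 3.1(iii) gives $\psi_\Phi(s)=1-(1-s)e^s$.

**Corollary 4.1.** *If $\Phi(r)=r$ then*

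$$\mathcal R_\Phi=\left\{(s,n):0\le s\le1,\ 1-(1-s)e^s\le n\le\tfrac12(1+s)\right\}.$$

*In particular (1) holds, $K_S=2$ and $K_N=e$.*

Thus self-awareness can cost up to one half of the optimal value. It can gain up to the fraction $\max_s(1-s)(e^s-1)\approx0.330$.

### 4.2. The Poisson rule

If $\Phi(r)=r/(r+\xi)$, the lower boundary is the solution of

$$\psi'(s)=\inf_{s<y\le1}\frac{(y-\psi(s))(y+\xi s)}{(y-s)(y+\xi)},\qquad\psi(0)=0. \tag{6}$$

We do not have a closed form for this solution, but there are simple bounds.

**Corollary 4.2.** *If $\Phi(r)=r/(r+\xi)$ then (1) holds, $K_S=2$, and $e^{\xi/(1+\xi)}\le K_N\le e$. If $\xi=1$ then also $N_0\ge S_0^2/W_0$, so that each agent's regret is at most twice that of the other.*

*Proof.* The upper boundary is (5). Since $(y+\xi s)/(y+\xi)\ge s$, the function $1-(1-s)e^s$ is a lower barrier. Taking $y=1$ in (6) and integrating gives $1-\psi_\Phi(s)\ge(1-s)e^{\xi s/(1+\xi)}$.

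When $\xi=1$, the function $s^2$ is a lower barrier, because for $s<y\le1$

$$(y-s^2)(y+s)-2s(y-s)(y+1)=(1-s)(y-s)^2+s(y+s)(1-y)\ge0.$$

Finally, $1-s^2\le2(1-s)$. □

### 4.3. Discussion

Since $S\le W$, the sophisticated agent stops at least as fast as the naive agent in every state. This is helpful when the current payoff is high and harmful when it is low. Two examples with $\Phi(r)=r$ and $0<\delta<1$ display the extremes.

First, suppose the payoff is 1 until a deadline $T$, and $\delta$ thereafter. Then $W_0=1$, and solving (2) gives

$$1-N_0=(1-\delta)e^{-\lambda T},\qquad(1-S_0)e^{S_0}=(1-\delta)e^{\delta-\lambda T}.$$

As $\delta\downarrow0$ these pairs trace out the lower boundary. The sophisticated agent knows that they may miss the deadline, and so hurries.

Second, suppose the payoff is $\delta$ until an exponential time of rate $\lambda\delta$, and 1 thereafter. Again $W_0=1$, and now

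$$S_0=\sqrt\delta,\qquad N_0=\frac{1+\delta}2.$$

The sophisticated agent receives the geometric mean of the two payoffs, and the naive agent receives the arithmetic mean. Expecting to accept the poor offer later, the sophisticated agent sees little reason to refuse it now. As $\delta\downarrow0$ the pair tends to the corner $(0,\frac12)$.

## 5. Power rules

Now let $\Phi(r)=r^\alpha$ with $\alpha>0$. A larger exponent means that the agent responds more sharply to the ratio. We have

$$P(s,n)=s^\alpha\,\frac{1-n}{1-s},\qquad Q(s,n)=s^{\alpha-1}n.$$

Hence, for every $\alpha$,

$$\psi_\Phi(s)=1-(1-s)\exp\left(\int_0^s\frac{1-t^\alpha}{1-t}\,dt\right),\qquad K_N=\exp\left(\int_0^1\frac{1-t^\alpha}{1-t}\,dt\right).$$

The upper boundary changes character at $\alpha=1$.

### 5.1. $\alpha<1$

Let $s_*=(1-\alpha)^{1/\alpha}$, which maximises $s^{1-\alpha}-s$. By (3),

$$K_S=1+s_*^{1-\alpha}-s_*=1+\alpha(1-\alpha)^{(1-\alpha)/\alpha}.$$

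We claim that

$$\phi_\Phi(s)=\begin{cases}\ell_{K_S}(s_*)\,e^{(s^\alpha-s_*^\alpha)/\alpha},&s\le s_*,\\[2pt] \ell_{K_S}(s),&s\ge s_*.\end{cases}$$

The right-hand side is concave and $C^1$ on $(0,1]$, and it satisfies $\phi'=Q(s,\phi)$ on $(0,s_*)$. Since $\ell_{K_S}$ is an upper barrier, so is this function.

Conversely, (4) gives $\phi_\Phi(s_*)\ge s_*^{1-\alpha}/K_S=\ell_{K_S}(s_*)$. The required lower bound follows on $[s_*,1]$ from concavity, and on $[0,s_*]$ from $(\log\phi_\Phi)'\le s^{\alpha-1}$.

### 5.2. $\alpha>1$

Here $\kappa=\infty$, so $\phi_\Phi\equiv1$. Thus $K_S$ tends to 2 as $\alpha\uparrow1$, equals 2 at $\alpha=1$, and is infinite for every $\alpha>1$.

More generally, $\kappa=\infty$ whenever $\Phi(r)/r\to0$ as $r\downarrow0$. Suppose that the agent measures the payoff with a multiplicative error $Z$, so that $\Phi(r)=\mathbb P(rZ\ge1)$, and that Hypothesis 1 holds. Then $(0,1)\in\mathcal R_\Phi$ as soon as $Z$ has finite mean. This includes lognormal errors of arbitrarily small positive variance.

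For these rules the sophisticated value may not be unique, and Theorem 3.1(ii) refers to one such value. The following example shows that for power rules the collapse occurs even when the value is unique.

Take $\lambda=1$ and $\delta$ small, and set $\rho=2^{-\alpha-1}\delta$ and $T=\delta^{-2}$. Let the filtration be generated by an exponential time $\zeta$ of rate $\rho$. Let $Y_t=1$ if $\zeta\le t\wedge T$, and $Y_t=\delta$ otherwise.

From time $\zeta\wedge T$ onwards all values equal $Y$. Before that time, a sophisticated value must be of the form $f(T-t)$, where

$$f'=\rho(1-f)-(\delta/f)^\alpha(f-\delta),\qquad f(0)=\delta.$$

The right-hand side is positive at $f=\delta$ and negative at $f=2\delta$. Hence there is exactly one sophisticated value, and $S_0\le2\delta$.

On the other hand $\rho T\to\infty$ as $\delta\downarrow0$, so for small $\delta$ we have $W\ge\frac12$ on $[0,T/2]$. Before time $\zeta\wedge(T/2)$ the naive agent therefore stops at rate at most $(2\delta)^\alpha=o(\rho)$. Thus

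$$1\ge W_0\ge N_0\ge\frac{\rho}{\rho+(2\delta)^\alpha}\left(1-e^{-\rho T/2}\right)\longrightarrow1.$$

## Appendix A. Proof of Theorem 3.1

The proof has three main steps.

- Every barrier gives a universal bound (Lemma A.1).
- A family of finite chains generates a convex set $\mathcal H$ whose boundaries are barriers (Lemma A.2).
- Every point of $\mathcal H$ can be approached in the base case (Lemmas A.3 and A.4).

**Lemma A.1.** *Let $\psi$ be a lower barrier and $\phi$ an upper barrier. In the setting of Theorem 3.1(i),*

$$\psi(S_0/W_0)\le V^c_0/W_0\le\phi(S_0/W_0).$$

*Proof.* We first reduce to smooth barriers. Extend $\psi$ by 0 to the left and $\phi$ by 1 to the right. For a smooth probability density $\pi$ supported in $(1,2)$, set

$$\psi_\epsilon(s)=\int\psi(s-\epsilon u)\pi(u)\,du,\qquad\phi_\epsilon(s)=\int\phi(s+\epsilon u)\pi(u)\,du.$$

Then $\psi_\epsilon\le\psi$ and $\phi_\epsilon\ge\phi$, while $\psi_\epsilon'\le\psi'$ and $\phi_\epsilon'\le\phi'$ almost everywhere. By the monotonicity of $P$ and $Q$ in $n$, the new functions are barriers. They are smooth near $[0,1]$, and converge to $\psi$ and $\phi$. So we may assume that $\psi$ and $\phi$ are smooth.

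Write $V=V^c$, $s=S/W$ and $y=Y/W$. The stopping rates $a=\lambda\Phi(Y/S)$ and $b=\lambda\Phi(Y/c)$ satisfy

$$\lambda\Phi(y)\le b\le a=\lambda\Phi(y/s).$$

We claim that

$$b\,(y-\psi(s))\ge a\,\psi'(s)(y-s),\qquad b\,(\phi(s)-y)\ge a\,\phi'(s)(s-y). \tag{7}$$

If $y>s$, the first inequality follows from the barrier condition and $b\ge\lambda\Phi(y)$. If $y\le s$, convexity gives

$$y-\psi(s)\ge\psi(y)-\psi(s)\ge\psi'(s)(y-s).$$

The last expression is non-positive, so the first inequality follows from $b\le a$.

Similarly, for $y<s$ the second inequality follows from the barrier condition, extended by continuity to $y=0$ and $s=1$. For $y\ge s$ it follows from $b\le a$ and

$$\phi(s)-y\ge\phi(s)-\phi(y)\ge\phi'(s)(s-y).$$

The functions $W\psi(S/W)$ and $-W\phi(S/W)$ are jointly convex in $(W,S)$. Their partial derivatives in $W$ are $\psi-s\psi'\le0$ and $-(\phi-s\phi')\le0$.

Write $dZ\succeq H\,dt$ if $Z-\int H\,dt$ is the sum of a local martingale and a non-decreasing process. Set

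$$Z^1=W\psi(S/W)-V,\qquad Z^2=V-W\phi(S/W).$$

Apply Itô's formula, using (2) and the fact that $W$ is a supermartingale. The second-order and jump terms are non-negative by convexity, so

$$dZ^1\succeq\big\{bZ^1+W[\,b(y-\psi(s))-a\psi'(s)(y-s)\,]\big\}\,dt,$$

$$dZ^2\succeq\big\{bZ^2+W[\,b(\phi(s)-y)-a\phi'(s)(s-y)\,]\big\}\,dt.$$

By (7), each $e^{-\int_0^tb_u\,du}Z^i_t$ is the sum of a local martingale and a non-decreasing process. It is bounded in modulus by $W$, which is of class (D). Also $Z^i\le|S-V|$, because $\psi(s)\le s\le\phi(s)$. Localising gives

$$Z^i_0\le\mathbb E[(Z^i_t)^+]\le\mathbb E|S_t-V_t|,$$

and the right-hand side tends to zero as $t\to\infty$. □

A *chain* is a sequence of points $(s_i,n_i)\in(0,1)^2$, $0\le i\le L$, with $L\ge1$ and $s_0=n_0$, such that for $1\le i\le L$

$$s_i-s_{i-1}=m_i\Phi(y_i/s_i)(y_i-s_i),\qquad n_i-n_{i-1}=m_i\Phi(y_i)(y_i-n_i) \tag{8}$$

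for some $m_i>0$ and $y_i\in(0,1)\setminus\{s_i\}$. Informally, each step places an exponential waiting period, during which $y_i$ is on offer, in front of the previous problem.

A step can be taken from any $(s',n')\in(0,1)^2$, with any offer $y\in(0,1)$, to any first coordinate $s$ strictly between $s'$ and $y$. The first equation in (8) determines $m>0$. The second then determines $n$ as a weighted average of $n'$ and $y$.

Let $\mathcal A$ be the set of endpoints $(s_L,n_L)$ of chains, and let $\mathcal H$ be its closed convex hull. Taking a single short step shows that $\mathcal H$ contains the diagonal of $[0,1]^2$. Let $\psi_*$ and $\phi_*$ be the lower and upper boundaries of $\mathcal H$. These are continuous, and are respectively convex and concave.

**Lemma A.2.** *The function $\psi_*$ is a lower barrier, and $\phi_*$ is an upper barrier.*

*Proof.* Let $\psi_*$ be differentiable at $s\in(0,1)$. Fix $y\in(s,1)$ and set

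$$p=\frac{\Phi(y)(y-\psi_*(s))}{\Phi(y/s)(y-s)}.$$

If $(s',n')\in\mathcal A$ and $s'<s$, a further step with offer $y$ leads to a point $(s,n)\in\mathcal A$. Since $n\ge\psi_*(s)$,

$$n'=n-m\Phi(y)(y-n)\ge\psi_*(s)-m\Phi(y)(y-\psi_*(s))=\psi_*(s)+p(s'-s).$$

Suppose $\psi_*'(s)>p$. By convexity, the inequality $n'\ge\psi_*(s)+p(s'-s)$ then also holds for points of $\mathcal A$ with $s'\ge s$. So it holds throughout $\mathcal H$, and $p$ is a subgradient of $\psi_*$ at $s$. This contradicts $\psi_*'(s)>p$. Hence $\psi_*'(s)\le p$, and the case $y=1$ follows by continuity.

Now let $\phi_*$ be differentiable at $s$. Fix $y\in(0,s)$ and set

$$p=\frac{\Phi(y)(\phi_*(s)-y)}{\Phi(y/s)(s-y)}.$$

Taking a step from a point $(s',n')\in\mathcal A$ with $s'>s$ gives $n'\le\phi_*(s)+p(s'-s)$. If $\phi_*'(s)>p$, concavity gives the same inequality for $s'\le s$, and we obtain a contradiction as before. □

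We turn to the base case. By scaling we may take the starting point to be $x=1$. Let $\theta>0>\theta_2$ be the roots of $\frac12\sigma^2z(z-1)+\mu z=\beta$. Set $u=x^{\theta-\theta_2}$, and write $f(x)=x^{\theta_2}\tilde f(u)$. Then

$$(\mathcal L-\beta)f=x^{\theta_2}\gamma(u)\tilde f''(u),\qquad\gamma(u)=\tfrac12\sigma^2(\theta-\theta_2)^2u^2.$$

The transformation preserves ratios of functions, and values at the starting point.

Suppose $g$ is continuous with compact support in $(0,\infty)$. By [3], $\tilde w$ is the least non-negative concave majorant of $\tilde g$ on $(0,\infty)$. By the Feynman–Kac formula, the transformed value for a continuous positive belief function $c$ is the unique bounded solution of the linear problem

$$\gamma\tilde V''=-\lambda\Phi(\tilde g/\tilde c)(\tilde g-\tilde V),\qquad\tilde V(0)=0. \tag{9}$$

This solution is constant to the right of the support of $\tilde g$.

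Let $\omega(u)=u\wedge1$. A *configuration* consists of finitely many sites $u_j\in(0,\infty)\setminus\{1\}$, masses $M_j>0$, offers $g_j\in(0,\omega(u_j))$, and two continuous functions $\bar S,\bar N$ on $[0,\infty)$. These functions vanish at zero, change slope only at the sites, and are eventually constant. We require that $\bar S>0$ on $(0,\infty)$, that $\bar S(u_j)\ne g_j$, and that the jumps in slope satisfy

$$\Delta\bar S'(u_j)=-M_j\,\Phi\big(g_j/\bar S(u_j)\big)\,\big(g_j-\bar S(u_j)\big), \tag{10}$$

$$\Delta\bar N'(u_j)=-M_j\,\Phi\big(g_j/\omega(u_j)\big)\,\big(g_j-\bar N(u_j)\big). \tag{11}$$

Given the sites, masses and offers, (11) is a finite linear system. By the maximum principle it has a unique solution, and this satisfies $0\le\bar N\le\omega$.

**Lemma A.3.** *For every configuration, $(\bar S(1),\bar N(1))$ is a limit of pairs as in Theorem 3.1(ii).*

*Proof.* The idea is to prescribe the ratio of the payoff to the sophisticated value. This makes the equation for that value linear.

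Let $u_J$ be the rightmost of the given sites. Add an auxiliary site at $u=1$, with offer 1 and mass zero. At every site put $r_j=g_j/\bar S(u_j)$.

For large $\lambda$, define a continuous function $r$ as follows. It equals $r_j$ on $[u_j,u_j+M_j\gamma(u_j)/\lambda]$, decreases linearly to zero over a distance $\lambda^{-2}$ on either side, and vanishes elsewhere. At $u_J$ we use $M_J+t$ in place of $M_J$, where $|t|\le M_J/2$. Let $\tilde G$ solve

$$\gamma\tilde G''=-\lambda\Phi(r)(r-1)\tilde G,\qquad\tilde G(0)=0,\quad\tilde G'(0)=\bar S'(0).$$

As $\lambda\to\infty$, the $j$th bump shrinks to $u_j$. On it, the coefficient $\lambda\Phi(r)(r-1)/\gamma$ is bounded in $L^1$, and its integral tends to $M_j\Phi(r_j)(r_j-1)$, with $M_J+t$ at $u_J$. The sloping parts contribute only $O(1/\lambda)$.

Passing through the bumps in turn and using (10), we find that $\tilde G'$ remains bounded, that $\tilde G\to\bar S$ uniformly on $[0,u_J]$, and that the final slope of $\tilde G$ tends to

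$$-t\,\Phi(r_J)(r_J-1)\bar S(u_J).$$

The final slope is continuous in $t$, and $r_J\ne1$. By the intermediate value theorem we can therefore choose $t=t_\lambda\to0$ to make it zero. With this choice $\tilde G\to\bar S$ uniformly. Since $\tilde G=\bar S$ to the left of the first bump, $\tilde G$ is positive on $(0,\infty)$ for large $\lambda$.

Define the payoff by $\tilde g=r\tilde G$. It is continuous and compactly supported. Moreover $\tilde G$ solves (9) with $\tilde c=\tilde G$, so it gives a sophisticated value.

We have $\tilde g\le(1+o(1))\omega$ and $\tilde g(1)\to1$. A non-negative concave function on $(0,\infty)$ is at least $\omega$ times its value at 1. Hence $\tilde w/\omega\to1$ uniformly.

The transformed naive value lies between 0 and $\tilde w$ and is eventually constant. By (9), its second derivative is bounded in $L^1$. These functions are therefore uniformly Lipschitz. Integrating (9) across each bump shows that any subsequential limit satisfies (11), with no change of slope at the auxiliary site. The limit must be $\bar N$. □

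**Lemma A.4.** *Let $z^-,z^+\in\mathcal A$, and let $p,q>0$ with $p+q<1$. Then $pz^-+qz^+$ is a limit of points $(\bar S(1),\bar N(1))$ arising from configurations.*

*Proof.* Set $u^-=p/(1-q)<1$ and $u^+=(1-p)/q>1$. We place a cluster of sites near each of these points, using a chain ending at $z^-$ or $z^+$ respectively. The construction is the same on both sides.

For small $\epsilon>0$ let $d_i=\epsilon^{L+1-i}$, and define

$$u_L=u^\pm,\qquad u_{i-1}=u_i\pm d_i,\quad1\le i\le L.$$

Thus the gaps shrink rapidly as we move away from the starting point. Put $y_0=s_0+\epsilon(s_0-s_1)$, noting that $s_0\ne s_1$. For $0\le i\le L$ set

$$\bar S(u_i)=\omega(u_i)s_i,\qquad g_i=\omega(u_i)y_i.$$

The two clusters together determine $\bar S$, and we define the masses by (10).

Consider any function $f$ of the piecewise affine form allowed in a configuration, with $f(u_i)=\omega(u_i)f_i$ and $f_i\in[0,1]$ on both clusters. The gap on the inner side of $u_i$, for $i\ge1$, is larger than $d_i$ by a factor of order $1/\epsilon$. The slope on the outer side of $u_0$ is bounded. Hence

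$$\begin{aligned}d_i\,\Delta f'(u_i)&=\omega(u^\pm)(f_{i-1}-f_i)+O(\epsilon),\qquad1\le i\le L,\\ d_1\,\Delta f'(u_0)&=\omega(u^\pm)(f_1-f_0)+O(\epsilon).\end{aligned} \tag{12}$$

Apply (12) to $\bar S$, and compare (10) with (8). We obtain $d_iM_i\to m_i$ for $i\ge1$, and $\epsilon d_1M_0\to1/\Phi(1)$. In particular, all the masses are positive for small $\epsilon$. Letting $\bar N$ solve (11), we have a configuration.

Now write $\bar N(u_i)=\omega(u_i)\nu_i$ and apply (12) to $\bar N$. At $u_0$ we find that $d_1M_0\Phi(y_0)(y_0-\nu_0)$ is bounded. Since $d_1M_0\to\infty$, it follows that $\nu_0\to s_0=n_0$. At the other sites,

$$\nu_i-\nu_{i-1}=d_iM_i\Phi(y_i)(y_i-\nu_i)+O(\epsilon).$$

By induction and (8), $\nu_i\to n_i$ for every $i$.

Finally, $\bar S$ and $\bar N$ are affine on $[u^-,u^+]$, and $1=(1-q)u^-+qu^+$. Therefore

$$(\bar S(1),\bar N(1))\longrightarrow(1-q)u^-z^-+qz^+=pz^-+qz^+.\qquad\square$$

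*Proof of Theorem 3.1.* The set $\mathcal H$ is a compact convex subset of the plane containing the origin. Each of its points has the form $tz$, where $t\in[0,1]$ and $z$ is a boundary point. Such a point $z$ is a convex combination of at most two extreme points, and extreme points lie in the closure of $\mathcal A$.

It follows that the points in Lemma A.4 are dense in $\mathcal H$. By Lemma A.3, every point of $\mathcal H$ is a limit of pairs from the base case.

By Lemma A.1, $\mathcal H$ therefore lies above every lower barrier and below every upper barrier. Together with Lemma A.2, this shows that $\psi_*$ is the largest lower barrier and $\phi_*$ is the smallest upper barrier. Hence $\mathcal R_\Phi=\mathcal H$, and (i) and (ii) follow.

For (iii), we first show that $P(s,\chi(s))$ is non-decreasing in $s$ whenever $\chi$ is convex and $0\le\chi(s)\le s$. For fixed $y$, both $\Phi(y)/\Phi(y/s)$ and

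$$\frac{y-\chi(s)}{y-s}=\frac{y-\chi(y)}{y-s}+\frac{\chi(y)-\chi(s)}{y-s}$$

are non-negative and non-decreasing in $s<y$. The range of $y$ in the infimum also shrinks as $s$ increases, which proves the claim.

Let $s_1$ be a point at which $\psi_\Phi$ is differentiable and $\psi_\Phi'(s_1)\le p:=P(s_1,\psi_\Phi(s_1))$. Let $\chi$ agree with $\psi_\Phi$ on $[0,s_1]$ and continue linearly with slope $p$. Then $\chi$ is convex. Taking $y=1$ in the definition of $P$ gives $\chi(1)\le1$, and so $\chi(s)\le s$.

By the monotonicity just proved, $\chi$ is a lower barrier. Hence $\chi\le\psi_\Phi$, which forces $\psi_\Phi'(s_1)=p$. Thus $\psi_\Phi$ solves the equation almost everywhere.

Since $P$ is non-increasing in $n$, the squared difference of any two solutions is non-increasing. It vanishes at zero, and so the solution is unique. □
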